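# A short proof of the corrected compact linearization theorem for binary quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Liberti's compact linearization handles products of binary variables by multiplying assignment constraints by problem variables. Its exactness theorem is false as originally stated, and was corrected by Mallach. We prove the corrected theorem, under a weaker hypothesis than Mallach's, by solving each equation for its only surviving term. None of the usual linearization inequalities has to be derived. When the assignment constraints are disjoint, have at least two variables each and are the only constraints, the proof covers every case in which the original statement is true. The comparison of continuous relaxations holds under the same weaker hypothesis.

**Keywords:** binary quadratic problem – linearization – assignment constraints.

## 1 Introduction

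A Binary Quadratic Problem (BQP) is usually linearized with one new variable and three inequalities per product (Fortet, 1960; Glover and Woolsey, 1974). When assignment constraints are present, one can instead multiply them by problem variables and linearize the resulting equations. Frieze and Yadegar (1983) did this for the Quadratic Assignment Problem (QAP), and the operation belongs to the Reformulation-Linearization Technique (Adams and Sherali, 1986). Liberti (2007) proposed it for arbitrary families of assignment constraints.

Theorem 1 of (Liberti, 2007) asserts that this compact linearization is exact if every required product is generated and each constraint is multiplied at least by its own variables. **That statement is false, so it cannot be proved as printed.** Mallach (2018a) found the error and proved exactness under two conditions imposed on all generated products. He later treated fractional points and more general linear constraints (Mallach, 2017, 2018b). The shortest proof of the corrected theorem that we know is that of (Mallach, 2018a, Thm. 3.3). It derives two upper bounds on each linearization variable, distinguishes cases on the values of both factors, and obtains the lower bound by contradiction.

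We give a direct proof in three sentences: in each relevant equation all terms but one vanish, and the equation then states the value of the last term. The observation that a zero right-hand side forces the terms to vanish is already in Mallach's proof. Splitting a variable into copies of which only one survives is familiar from disjunctive programming (Balas, 1985). Our contribution is to notice that this step alone suffices, and that it is needed only in enough equations to cover the products of the original problem. The resulting theorem contains Mallach's exactness theorem for assignment constraints. For disjoint constraints we also prove a converse, under the assumptions listed in Proposition 1.

Section 2 states the problem and its usual linearization. Section 3 contains the proof, followed by the converse and the comparison of relaxations. Section 4 checks the hypothesis for Liberti's three applications.

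We write $v(P)$ for the optimal value of a problem $P$. Index pairs $\{i,j\}$ are unordered and may have $i=j$, so $w_{ij}$ and $w_{ji}$ are the same variable.

## 2 Usual linearization

Let $N=\{1,\dots,n\}$ be covered by sets $I_k$ ($k\in K$), which may overlap. Let $E$ be the set of pairs whose products are required. The problem $P$ is

$$\min_{x,w}\ c^{\mathsf T}x+b^{\mathsf T}w \tag{1}$$

$$g(x,w)\le 0 \tag{2}$$

$$\forall k\in K\qquad \sum_{i\in I_k}x_i=1 \tag{3}$$

$$\forall \{i,j\}\in E\qquad w_{ij}=x_ix_j \tag{4}$$

$$x\in\{0,1\}^n,\qquad w\ge 0. \tag{5}$$

We assume nothing about $b$, $c$ or $g$. The usual linearization $L_1(P)$ replaces (4) by

$$\forall \{i,j\}\in E\qquad w_{ij}\le x_i,\quad w_{ij}\le x_j,\quad w_{ij}\ge x_i+x_j-1. \tag{6}$$

Given (5), these inequalities say that $w_{ij}=1$ when $x_i=x_j=1$ and $w_{ij}=0$ otherwise. Thus $P$ and $L_1(P)$ have the same feasible region.

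## 3 Compact linearization

Choose sets $J_k\subseteq N$. Multiplying the $k$-th constraint (3) by $x_j$ and linearizing gives

$$\forall k\in K,\ j\in J_k\qquad \sum_{i\in I_k}w_{ij}=x_j. \tag{7}$$

We call this equation $C(k,j)$. The variables $w_{ij}$ in (7) are indexed by

$$F=\{\{i,j\}\mid i\in I_k,\ j\in J_k \text{ for some } k\in K\}.$$

When $E\subseteq F$, the compact linearization $L_2(P)$ has a variable $w_{ij}\ge0$ for each pair in $F$, and has (7) in place of (6). It is an *exact reformulation* of $L_1(P)$ if deleting the coordinates in $F\setminus E$ maps its feasible region onto that of $L_1(P)$.

Liberti's hypotheses are $E\subseteq F$ and $I_k\subseteq J_k$ for all $k$. The following is a small instance of the failure described in (Mallach, 2018a, Sect. 2).

**Example 1.** Let $I_1=\{1,2\}$, $I_2=J_2=\{3,4\}$, $J_1=\{1,2,3\}$ and $E=\{\{1,3\}\}$. Minimize $x_1-w_{13}$, with no constraints (2). Liberti's hypotheses hold and $v(L_1(P))=0$. But the point with $x=(0,1,1,0)$, $w_{13}=w_{22}=w_{33}=1$ and all other $w_{ij}=0$ is feasible in $L_2(P)$, and has value $-1$.

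The trouble is that $w_{13}$ occurs in no equation with right-hand side $x_1$. We therefore single out the equations $C(k,j)$ in which *every term $w_{ij}$ occurs in an equation with right-hand side $x_i$*. They are given by

$$J'_k=\{j\in J_k\mid \forall i\in I_k\ \ \exists l\in K\ \ (j\in I_l\ \wedge\ i\in J_l)\}.$$

Let $F'\subseteq F$ be defined like $F$, with $J'_k$ in place of $J_k$. The corrected covering condition is

$$E\subseteq F'. \tag{8}$$

Mallach assumes $E\subseteq F$ and that, for each $\{i,j\}\in F$, both $(i,j)$ and $(j,i)$ lie in $\bigcup_k I_k\times J_k$. The latter says exactly that $J'_k=J_k$ for all $k$. His hypotheses therefore imply (8).

**Theorem 1.** *If $E\subseteq F'$, then $L_2(P)$ is an exact reformulation of $L_1(P)$.*

*Proof.* A feasible point of $P$ extends to one of $L_2(P)$ by setting $w_{ij}=x_ix_j$ on $F$. It remains to show that every feasible point of $L_2(P)$ satisfies $w_{ij}=x_ix_j$ on $F'$.

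Let $j\in J'_k$, and let $s$ be the unique index in $I_k$ with $x_s=1$. For every other $i\in I_k$, the variable $w_{ij}$ occurs in a sum of non-negative terms equal to $x_i=0$, so $w_{ij}=0=x_ix_j$. What is left of $C(k,j)$ is $w_{sj}=x_j=x_sx_j$. □

The argument derives none of the inequalities (6) and never examines the value of $x_j$. It does not need $I_k\subseteq J_k$, and it does not depend on anything below.

### 3.1 Choice of $J_k$

Since Liberti's hypothesis had to be changed, one may ask whether any true case of his statement has been lost. We answer this for pairwise disjoint sets $I_k$.

Some equations can be added at no cost. Suppose that $k\ne l$, $I_k\subseteq J_l$ and $I_l\setminus J_k=\{j\}$. Add the equations $C(l,i)$ for $i\in I_k$, and subtract the equations $C(k,q)$ for $q\in I_l\setminus\{j\}$. By (3), the result is

$$\sum_{i\in I_k}w_{ij}=\sum_{i\in I_k}x_i-\sum_{q\in I_l\setminus\{j\}}x_q=x_j.$$

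Inserting $j$ in $J_k$ thus changes neither $F$ nor the feasible region of $L_2(P)$ or of its continuous relaxation. We call the sets $J_k$ *saturated* if no such insertion is possible. By repeating the insertion, we may assume saturation without loss of generality.

**Proposition 1.** *Let the sets $I_k$ be pairwise disjoint with $|I_k|\ge2$, and let there be no constraints (2). Assume Liberti's hypotheses $E\subseteq F$ and $I_k\subseteq J_k$, and let the sets $J_k$ be saturated. Then $L_2(P)$ is an exact reformulation of $L_1(P)$ if and only if $E\subseteq F'$.*

*Proof.* Sufficiency is Theorem 1. For necessity, let $\{i,j\}\in E\setminus F'$, with $i\in I_k$ and $j\in I_l$. We construct a feasible point of $L_2(P)$ with $w_{ij}\ne x_ix_j$.

Since $I_k\subseteq J_k$ implies $I_k\subseteq J'_k$, we have $k\ne l$. Since $\{i,j\}\in F$, we may assume by symmetry that $j\in J_k$. Put $U=I_k\setminus J_l$ and $V=I_l\setminus J_k$. Then $j\notin V$, and $U\neq\emptyset$ because $j\notin J'_k$. Choose $a\in U$ and $s\in I_k\setminus\{a\}$ as follows.

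- If $i\notin U$, take $s=i$ and any $a$. Here $V\ne\emptyset$, since otherwise $i\in J'_l$.
- If $U=\{i\}$, take $a=i$ and any $s$. Here $V\ne\emptyset$ by saturation.
- If $i\in U$ and $|U|\ge2$, take $a=i$ and $s\in U\setminus\{i\}$.

In every case $i\in\{a,s\}$, and $s\in U$ or $V\ne\emptyset$.

Arrange the variables $w_{pq}$ with $p\in I_k$, $q\in I_l$ in a table. By disjointness, they occur only in the row sums $C(l,p)$ for $p\in I_k\setminus U$ and the column sums $C(k,q)$ for $q\in I_l\setminus V$. These equations contain no other $w$ variables.

Take a binary solution $x$ of (3) with $x_s=x_j=1$, and set $w_{pq}=x_px_q$ outside the table. Inside it, set $w_{aj}=1$. If $s\notin U$, also set $w_{st}=1$ for one $t\in V$; this variable exists because $s\in J_l$. Set all other entries to zero.

Column $j$ sums to 1, and so does row $s$ if it is constrained. Every other constrained row or column sums to 0, because $a\in U$ and $t\in V$. The point is therefore feasible. However, $w_{aj}=1\ne x_ax_j$ and $w_{sj}=0\ne x_sx_j$, and one of these two variables is $w_{ij}$. □

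For overlapping sets we claim only the sufficiency of (8). Deciding exactness in that case is coNP-hard, even under Liberti's hypotheses. Indeed, deciding whether (3) has a binary solution is the NP-complete Exact Cover problem (Karp, 1972). Given such a system, put $J_k=I_k$ and append Example 1 on four new variables. The resulting linearization is exact precisely when the given system has no binary solution.

### 3.2 Compactness

Condition (8) can require fewer equations than Mallach's conditions, because it allows variables outside $E$ to differ from the corresponding products. Suppose that the sets $I_k$ are disjoint and that the only required product is $x_ix_j$, with $i\in I_k$, $j\in I_l$ and $k\neq l$. Mallach's conditions force $I_k\subseteq J_l$ and $I_l\subseteq J_k$, hence at least $|I_k|+|I_l|$ equations. Condition (8) holds with $J_k=\{j\}$, $J_l=I_k$ and all other multiplier sets empty, which gives $|I_k|+1$ equations.

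### 3.3 Relaxation strength

Let $R_1(P)$ and $R_2(P)$ be obtained from $L_1(P)$ and $L_2(P)$ by allowing $x\in[0,1]^n$. Liberti's comparison of these relaxations also holds under (8).

**Proposition 2.** *If $E\subseteq F'$, then every feasible point of $R_2(P)$ satisfies (6). Hence $v(R_2(P))\ge v(R_1(P))$.*

*Proof.* Let $j\in J'_k$. For $i\in I_k$, the variable $w_{ij}$ occurs in a sum of non-negative terms equal to $x_i$, so $x_i-w_{ij}\ge0$. By (7) and (3),

$$\sum_{i\in I_k}w_{ij}=x_j,\qquad \sum_{i\in I_k}(x_i-w_{ij})=1-x_j.$$

All terms are non-negative, so $w_{ij}\le x_j$ and $x_i-w_{ij}\le1-x_j$ for each $i\in I_k$. This proves (6) on $F'$. □

This is a condensed form of the computation in (Liberti, 2007) and (Mallach, 2017, Thm. 4). The terms $x_i-w_{ij}$ are used in the same way for inequality constraints in (Mallach, 2018b, Thm. 6).

## 4 Applications

The sets $J_k$ chosen in Liberti's three applications all satisfy (8), so Theorem 1 and Proposition 2 apply to them.

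### 4.1 Graph partitioning

Consider a graph with edge set $H$, to be split into $r$ clusters. Each vertex $u$ has an assignment constraint on $I_u=\{(u,h)\mid h\le r\}$, and the products join variables of adjacent vertices. Let $J_u$ be the union of the sets $I_v$ over the neighbours $v$ of $u$, with or without $I_u$ itself. Adjacency is symmetric, so $J'_u=J_u$ and (8) holds.

The equations

$$\forall q\le r\qquad \sum_{h\le r}w_{(u,h)(v,q)}=x_{vq}$$

arise for both orientations of each edge $\{u,v\}$. There are thus $2r|H|$ of them, twice the count given in (Liberti, 2007). One orientation does not suffice: setting $w_{(u,q)(v,q)}=x_{vq}$ and the other terms to zero would give every partition a cut value of zero.

### 4.2 Scheduling and quadratic assignment

For multiprocessor scheduling with communication delays and for the QAP, Liberti takes $J_k=N$ for all $k$. Since the sets $I_k$ cover $N$, we have $J'_k=N$, and (8) holds for every $E$. The continuous starting times in the scheduling model play no part in the proofs.

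## 5 Conclusion

The compact linearization theorem fails under its original hypotheses and holds under the condition $E\subseteq F'$. Its proof then amounts to deleting the zero terms of an equation and reading off the remaining one. The condition is weaker than Mallach's, preserves the comparison of relaxations, and covers the original applications. For disjoint assignment constraints as in Proposition 1, it is also necessary once redundant equations have been added.
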